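\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,pifont}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}

\begin{document}
\title{Temporal Fair Division of Indivisible Goods in Large Markets and under Identical Days}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In temporal fair division, goods arrive in a known order and the cumulative allocation must be fair after every round. Temporal envy-freeness up to one good (TEF1) can be impossible for three additive agents. We show that this impossibility is only a rounding effect. For arbitrary additive valuations and an arbitrary arrival order, there is an integer $K$ such that a complete TEF1 allocation exists once every agent and every good is copied $K$ times. Without copying anything, exact TEF1 can be achieved by leaving at most $4(\kappa d+1)$ copies of each kind of good unallocated. Here the copies of a kind arrive together, $d$ is the number of goods per agent, and $\kappa$ is the largest value of a good divided by the smallest average value of a good. This bound is independent of the numbers of agents, kinds and rounds. Both theorems are existence results, derived from a new equilibrium in which the price of a good is a waiting time.

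We also settle the question of Choi and Li on temporal envy-freeness up to any good (TEFX) under identical days. The optimal ratio is $1/\sqrt2$ for two agents, and no positive ratio can be guaranteed for three or more. In the same setting we obtain exact TEF1 for three agents or three days, and $\Omega(1/\log n)$-TEF1 for $n$ agents and any number of days.
\end{abstract}

\section{Introduction}
A food bank that knows its delivery schedule would like its recipients to be treated fairly throughout the season, and not only when the season ends. Temporal fair division models this requirement \cite{he,elkind,cookson}. Goods arrive over several rounds, they are assigned irrevocably, and every prefix of the allocation is tested for fairness.

The basic static guarantee does not survive this test. An allocation that is envy-free up to one good (EF1) can always be built by giving each good to an unenvied agent and exchanging bundles along envy cycles \cite{lipton}. Over time, bundles cannot be exchanged, and three agents suffice to make temporal EF1 impossible \cite{he}. The known positive results therefore restrict the preferences, or allow only two agents, two kinds of goods or two rounds \cite{elkind,clt}. For unrestricted additive valuations, the best guarantee we know of is a $1/(n-1)$ approximation \cite{chen}.

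Choi and Li \cite{choili} proposed mapping the structural assumptions under which temporal fairness becomes possible. We study two assumptions that concern the supply of goods:
\begin{itemize}
\item \textbf{Large Markets}: there are many agents, and goods arrive in batches of identical copies.
\item \textbf{Identical Days}: the same set of goods arrives in every round.
\end{itemize}
Our main question is \emph{whether repetition in the supply can restore temporal fairness when the agents' preferences have no common structure}.

\subsection{Our Contribution}
Table~\ref{tab} places our results next to earlier ones. All valuations are additive and nonnegative.

In Section~\ref{sec:large}, we prove our main results. Every instance has a replica with a complete TEF1 allocation (Theorem~\ref{thm:replica}). Thus every counterexample to TEF1 disappears when it is scaled up by a suitable factor. For agents who may all be different, exact TEF1 costs at most $4(\kappa d+1)$ unallocated copies of each kind (Theorem~\ref{thm:large}). For example, suppose that all values lie in $[1,2]$ and there are five goods per agent. Then at most $44$ copies of each kind are left over, however many agents and kinds there are. In both theorems, each good can be handed to an agent whom nobody envies.

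In Section~\ref{sec:days}, we turn to identical days. Choi and Li \cite{choili} gave a $1/2$-TEFX algorithm for two agents and left the best ratio open. We determine it for every number of agents. We also prove that TEF1 allocations exist for three agents and for three days, the first cases left open in \cite{elkind,cookson}, and we improve the ratio $1/(n-1)$ to $\Omega(1/\log n)$ in this setting. We do not settle exact TEF1 under identical days when there are at least four agents and at least four days.

\begin{table}
\centering
\caption{Guarantees for additive goods. \cmark\ means that an allocation always exists, \xmark\ that it may not, and $\dagger$ marks an optimal ratio. Allocations are complete unless stated otherwise.}
\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Setting & TEF1 & $\alpha$-TEFX\\
\hline
General & \xmark\ \cite{he}; ratio $\frac1{n-1}$ \cite{chen} & no $\alpha>0$ \cite{choili}\\
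\hline
Suitable replica & \cmark\ (Theorem~\ref{thm:replica}) & no $\alpha>0$ (Remark~\ref{rem})\\
\hline
At most $4(\kappa d+1)$ copies & \cmark\ (Theorem~\ref{thm:large}) & not studied\\
of each kind unallocated & & \\
\hline
Identical days, $n=2$ & \cmark\ \cite{he} & $1/\sqrt2$ $\dagger$ (Theorem~\ref{thm:efx})\\
\hline
Identical days, $n\ge3$ & \cmark\ if $n=3$ or $T\le3$ (Theorem~\ref{thm:three}); & no $\alpha>0$ (Theorem~\ref{thm:efx})\\
& ratio $\Omega(1/\log n)$ (Theorem~\ref{thm:log}) & \\
\hline
\end{tabular}
\end{table}

\subsection{Related Works}
He et al.~\cite{he} proved that TEF1 can be achieved for two agents but not always for three. Elkind et al.~\cite{elkind} obtained TEF1 for two item types, generalized binary valuations, unimodal preferences, and two rounds. Choi, Li and Teh \cite{clt} showed that $m$ item types, arriving in any order, allow temporal envy-freeness up to $\lceil m/2\rceil$ items. Chen \cite{chen} combined $1/(n-1)$-TEF1 with proportionality and maximin share guarantees. Identical days were studied by Igarashi et al.~\cite{igarashi} and Cookson et al.~\cite{cookson}, and by Adams and Segal-Halevi \cite{adams} for repeated assignments.

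Our large-market results follow a pattern that is well established in static problems: clear a market in expectation, and then round. It goes back to Hylland and Zeckhauser \cite{hz} and Budish \cite{budish}. Nguyen, Teytelboym and Vardi \cite{ntv} construct static lotteries whose outcomes are EF1, and Gorantla et al.~\cite{gmv} study envy-freeness with many copies of each item. Our rounding step is the argument of Beck and Fiala \cite{bf}, which Nguyen, Peivandi and Vohra \cite{npv} adapted to bundles. Our certificate of fairness is a time-dependent relative of price-EF1 \cite{bkv}. The new ingredient is an equilibrium that gives this certificate at all times simultaneously.

\section{Preliminaries}
An instance is a tuple $\mathcal I=(N,T,\{O_t\}_{t\in[T]},v)$. The agents are $N=[n]$ with $n\ge2$, and the goods in $O_t$ arrive in round $t$. Each agent $i$ has a nonnegative additive valuation $v_i$. The whole instance is known in advance. An allocation gives disjoint bundles to the agents, and it is \emph{complete} if every good is assigned. Allocations are complete unless we call them \emph{partial}. We write $A_i^t$ for the goods of agent $i$ that arrive by round $t$. Agent $i$ \emph{envies} agent $j$ if she values $j$'s bundle above her own.

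\begin{definition}[Envy-Freeness Up to $c$ Goods]
Let $\alpha\in(0,1]$. An allocation $A$ is $\alpha$-EF$c$ if, for all $i,j\in N$, there is $X\subseteq A_j$ with $|X|\le c$ and $v_i(A_i)\ge\alpha\,v_i(A_j\setminus X)$.
\end{definition}

\begin{definition}[Envy-Freeness Up to Any Good]
An allocation $A$ is $\alpha$-EFX if $v_i(A_i)\ge\alpha\,v_i(A_j\setminus\{g\})$ for all $i,j\in N$ and all $g\in A_j$, including goods of value zero.
\end{definition}

\begin{definition}[Temporal Fairness]
An allocation is $\alpha$-TEF$c$, respectively $\alpha$-TEFX, if $A^t$ is $\alpha$-EF$c$, respectively $\alpha$-EFX, for every $t\in[T]$. We omit $\alpha$ when it equals $1$.
\end{definition}

We use the following observation from \cite{lipton}.

\begin{lemma}\label{lem:source}
Suppose that goods are handed out one at a time, each to an agent whom nobody envies at that moment. Then the allocation is EF1 after every step.
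\end{lemma}
\begin{proof}
Remove the last good that $j$ received. Nobody envied the remaining bundle when that good was assigned, and no agent's own value has decreased since.
\qed
\end{proof}

\section{Large Markets}\label{sec:large}
Donations usually arrive by the pallet. We describe such a supply by grouping equal goods.

\begin{definition}[Kinds]
The goods are grouped into kinds $g_1,\dots,g_m$, numbered in order of arrival. Kind $g_k$ consists of $s_k$ copies that arrive in the same round, and agent $i$ values each of them at $v_i(g_k)$.
\end{definition}

Every instance has such a description, if necessary with all $s_k=1$. A good that is worthless to everybody can be given to anyone without affecting EF1. We therefore assume in this section that every kind has positive value to some agent. Define
\[
d=\frac1n\sum_k s_k,\qquad
\kappa=\frac{\max_{i,k}v_i(g_k)}{\min_k\frac1n\sum_i v_i(g_k)},\qquad
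D=\lfloor\kappa d\rfloor+1 .
\]
Individual values may be zero. If all values lie in $[1,\rho]$, then $\kappa\le\rho$.

\begin{definition}[Replica]
The $K$-fold replica of an instance replaces every agent by $K$ agents with her valuation, and every good by $K$ copies that arrive in its round.
\end{definition}

\begin{theorem}\label{thm:replica}
For every instance there is an integer $K_0\ge1$ such that, for every positive multiple $K$ of $K_0$, the $K$-fold replica has a complete TEF1 allocation.
\end{theorem}

\begin{theorem}\label{thm:large}
Every instance has a partial TEF1 allocation that leaves at most $4D$ copies of each kind unallocated.
\end{theorem}

By the counterexample in \cite{he}, we cannot always take $K_0=1$, and we cannot always allocate every copy. Replication changes neither $d$ nor $\kappa$. Hence Theorem~\ref{thm:large} also covers the replicas that Theorem~\ref{thm:replica} omits, with a number of unallocated goods that is bounded independently of $K$.

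Both theorems follow from one statement about lotteries. We write a bundle as a vector $z\in\mathbb Z_{\ge0}^m$, with size $|z|=\sum_k z_k$ and value $v_i(z)=\sum_k z_kv_i(g_k)$. A \emph{plan} $(i,z)$ consists of a valuation $v_i$ and a final bundle $z$.

\begin{definition}[Compatible Plans]
A finite set $\mathcal F$ of plans is compatible if the following holds for every finite list of plans from $\mathcal F$, with repetitions allowed. Create one agent with valuation $v_i$ for each entry $(i,z)$. Then the required copies can be handed out one at a time, in the order of the kinds, so that each agent ends with her bundle $z$ and each copy goes to an agent whom nobody envies at that moment.
\end{definition}

By Lemma~\ref{lem:source}, every selection of compatible plans is TEF1, as long as the supply suffices. The next lemma shows that the supply can always be matched exactly in expectation.

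\begin{lemma}\label{lem:lottery}
For every $\theta\in\mathbb Q_{\ge0}^m$ there are a compatible set $\mathcal F$ and rational weights $\pi(i,z)>0$ on $\mathcal F$ such that
\begin{equation}\label{eq:lp}
\sum_{z:(i,z)\in\mathcal F}\pi(i,z)=1\quad\text{for all }i\in N,
\qquad
\sum_{(i,z)\in\mathcal F}\pi(i,z)\,z=\theta .
\end{equation}
\end{lemma}

The idea is as follows. Each agent $i$ has an increasing \emph{level} $L_i(u)$ at time $u$. Her own bundle should always be worth at least her level, while any bundle about to receive a good should be worth at most her level. An agent who receives a good must therefore wait until every level has risen by the corresponding value of that good. This waiting time is the price of the good. Only an agent whose own level is the last to rise by that amount can pay the price without falling behind. We use a fixed point to choose the speeds of the levels so that demand meets supply at all times.

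\begin{proof}
The case $\theta=0$ is trivial. Fix $V$ such that $V\ge1+\sum_k\theta_kv_i(g_k)$ and $V\ge v_i(g_k)$ for all $i$ and $k$. Let $Q\ge2$ be an integer with $Q\theta$ integral. We will let $Q$ tend to infinity.

Create $Q\theta_k$ \emph{pieces} of kind $g_k$, and number all pieces $1,\dots,S$ in the order of their kinds. Piece $p$ arrives at time $p$, and $g(p)$ denotes its kind. Put $\varepsilon=1/((Q+1)S)$ and $B=SV$.

\smallskip\noindent\textbf{Step 1: The equilibrium.}
Given speeds $\delta_{i,r}\in[\varepsilon,B]$ for $i\in N$ and $r\in[S]$, define a continuous function $L_i$ on $[1,\infty)$. It has $L_i(1)=0$, slope $\delta_{i,r}$ on $[r,r+1]$, and slope $1$ after $S+1$. Let $e_i(p)\ge p$ be the unique time with
\[
L_i(e_i(p))=L_i(p)+v_i(g(p)).
\]
All slopes are bounded away from zero, so $e_i(p)$ is continuous in $\delta$.

For each piece $p$, let $(x_{i,p})_{i\in N}$ be a probability vector. Define the \emph{load} of agent $i$ at time $u$, and its average over step $r$, by
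\[
w_i(u)=\sum_{p\,:\,p\le u<e_i(p)}x_{i,p},
\qquad
c_{i,r}=\int_r^{r+1}w_i(u)\,du .
\]
Each $c_{i,r}$ is continuous in $(x,\delta)$. Map $(x,\delta)$ to the set of all $(x',\delta')$ such that
\begin{itemize}
\item for each $p$, the vector $(x'_{i,p})_i$ is supported on the agents that maximize $e_i(p)$;
\item for each $i$ and $r$, the speed $\delta'_{i,r}$ maximizes $\delta'_{i,r}(c_{i,r}-Q)$ over $[\varepsilon,B]$.
\end{itemize}
The domain is compact and convex. The correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(x,\delta)$, which we use from now on.

Let $e(p)=\max_ie_i(p)$ and $I_p=[p,e(p))$. This interval is nonempty, because somebody values $g(p)$ positively. For every agent $j$,
\begin{equation}\label{eq:price}
L_j(e(p))-L_j(p)\ge v_j(g(p)),\qquad\text{with equality if }x_{j,p}>0 .
\end{equation}
In particular, $w_i(u)$ is the sum of $x_{i,p}$ over the pieces with $u\in I_p$.

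\smallskip\noindent\textbf{Step 2: Loads and levels.}
Suppose that $c_{i,r}>Q$. Then $\delta_{i,r}=B$, so each interval $[p,e_i(p))$ meets $[r,r+1)$ in length at most $V/B=1/S$. This gives $c_{i,r}\le1$, a contradiction. If $c_{i,r}<Q$, then $\delta_{i,r}=\varepsilon$. Thus
\begin{equation}\label{eq:clear}
c_{i,r}\le Q,\qquad\text{and}\qquad c_{i,r}=Q\ \text{ whenever }\delta_{i,r}>\varepsilon .
\end{equation}

Pieces arrive only at integer times, so $w_i$ is nonincreasing on each $[r,r+1)$. Its left limit at $r+1$ is therefore at most $c_{i,r}\le Q$. The next piece adds at most $1$, and $w_i(1)\le1$. Hence
\begin{equation}\label{eq:load}
w_i(u)\le Q+1\qquad\text{for all }u\ge1 .
\end{equation}

By \eqref{eq:clear} and the equality case of \eqref{eq:price},
\[
Q\bigl(L_i(S+1)-S\varepsilon\bigr)\le\sum_r\delta_{i,r}c_{i,r}
\le\sum_px_{i,p}v_i(g(p))\le Q\sum_k\theta_kv_i(g_k).
\]
Since $S\varepsilon\le1$, we obtain $L_i(S+1)\le V$.

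\smallskip\noindent\textbf{Step 3: Tracks.}
A \emph{track of agent $i$} is a set $Z$ of pieces with $x_{i,p}>0$ whose intervals $I_p$ are pairwise disjoint. We claim that there is a random track $Z_i$ with
\begin{equation}\label{eq:marg}
\Pr[p\in Z_i]=\frac{x_{i,p}}{Q+1}\qquad\text{for every piece }p .
\end{equation}
Start with a pool of free points $[0,Q+1)$. At time $p$, reserve for piece $p$ a set of free points of measure $x_{i,p}$, taken empty if $x_{i,p}=0$. Release this set at time $e(p)$. By \eqref{eq:load}, enough points are always free. Now draw a uniform point from $[0,Q+1)$, and let $Z_i$ consist of the pieces that reserved it.

The \emph{loss} $\lambda(Z)$ of a track $Z$ of agent $i$ is the total increase of $L_i$ over the times in $[1,S+1)$ that no interval of $Z$ covers. By \eqref{eq:marg} and \eqref{eq:clear},
\begin{equation}\label{eq:loss}
\begin{aligned}
\mathbb E[\lambda(Z_i)]&=\sum_r\delta_{i,r}\,\frac{Q+1-c_{i,r}}{Q+1}\\
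&\le\frac{L_i(S+1)+(Q+1)S\varepsilon}{Q+1}\le\frac{V+1}{Q+1}.
\end{aligned}
\end{equation}

Write $Z_{<p}$ for the bundle formed by the pieces of $Z$ that arrive before $p$. If $p\in Z$, the intervals of these pieces are disjoint subsets of $[1,p)$. Summing \eqref{eq:price} over them gives
\begin{equation}\label{eq:upper}
v_j(Z_{<p})\le L_j(p)\qquad\text{for every agent }j,\text{ every track }Z\text{ and every }p\in Z .
\end{equation}
Conversely, let $Z'$ be a track of agent $j$. A time in $[1,p)$ that $Z'$ covers is covered by a piece that arrives before $p$. The equality case of \eqref{eq:price} therefore gives
\begin{equation}\label{eq:lower}
v_j(Z'_{<p})\ge L_j(p)-\lambda(Z')\qquad\text{for every piece }p .
\end{equation}

\smallskip\noindent\textbf{Step 4: Tracks of small loss are exactly compatible.}
Apply \eqref{eq:upper} to the last piece of a track. Since $L_j(S+1)\le V$, the track contains at most $1+V/\max_jv_j(g_k)$ pieces of kind $g_k$. Hence all tracks and their prefixes give bundles in a finite box $\mathcal B\subset\mathbb Z_{\ge0}^m$ that does not depend on $Q$. Let $\gamma>0$ be the smallest positive number of the form $v_j(y)-v_j(y')$ with $j\in N$ and $y,y'\in\mathcal B$. It does not depend on $Q$ either.

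Call a track \emph{good} if its loss is less than $\gamma$. Let $\mathcal F_Q$ be the set of plans $(i,z)$ such that $z$ is the bundle of a good track of agent $i$. We show that $\mathcal F_Q$ is compatible.

Given a list of plans, fix a corresponding good track for each entry. For $p=1,\dots,S$, give one copy of $g(p)$ to each agent whose track contains $p$, one agent after another. Consider a recipient with track $Z$, and another agent with valuation $v_j$ and track $Z'$. At that moment the recipient holds $Z_{<p}$, and the other agent holds at least $Z'_{<p}$. By \eqref{eq:upper} and \eqref{eq:lower},
\[
v_j(Z_{<p})\le L_j(p)<v_j(Z'_{<p})+\gamma .
\]
The choice of $\gamma$ forces $v_j(Z_{<p})\le v_j(Z'_{<p})$. Thus nobody envies the recipient.

\smallskip\noindent\textbf{Step 5: The limit.}
By \eqref{eq:loss} and Markov's inequality, the probability that $Z_i$ is good tends to $1$ as $Q\to\infty$. For large $Q$, let $\pi_Q(i,\cdot)$ be the distribution of its bundle conditional on being good. By \eqref{eq:marg}, the expected bundles of $Z_1,\dots,Z_n$ sum to $\theta Q/(Q+1)$. All bundles lie in $\mathcal B$, so the conditional expectations sum to a vector that tends to $\theta$.

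There are only finitely many subsets of $N\times\mathcal B$. Along a subsequence, $\mathcal F_Q$ is therefore one fixed compatible set $\mathcal F$, and $\pi_Q$ converges. The limit is a nonnegative solution of \eqref{eq:lp}. This linear system has rational coefficients, so it also has a nonnegative rational solution. Finally, delete the plans of weight zero, which preserves compatibility.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:replica}]
Apply Lemma~\ref{lem:lottery} with $\theta=(s_1,\dots,s_m)$, and let $K_0$ be a common denominator of the weights. Let $K$ be a multiple of $K_0$. Assign the plan $(i,z)$ to exactly $K\pi(i,z)$ of the $K$ copies of agent $i$. By \eqref{eq:lp}, every agent has a plan, and exactly $Ks_k$ copies of kind $g_k$ are used. Compatibility and Lemma~\ref{lem:source} give TEF1.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:large}]
Apply Lemma~\ref{lem:lottery} with $\theta_k=\max\{s_k-2D,0\}$.

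\smallskip\noindent\textbf{Bundles are small.}
Let $(i,z)\in\mathcal F$ with $z\ne0$, and let $z^-$ be $z$ without one copy of its latest kind. Apply compatibility to the list consisting of $(i,z)$ and any $(j,z')\in\mathcal F$. The first agent is unenvied when she receives her last copy, so $v_j(z^-)\le v_j(z')$. Average this inequality with the weights $\pi(j,z')$ and sum over $j$:
\[
(|z|-1)\min_k\sum_jv_j(g_k)\le\sum_jv_j(z^-)
\le\sum_{(j,z')\in\mathcal F}\pi(j,z')v_j(z')\le dn\max_{j,k}v_j(g_k).
\]
Thus $|z|\le1+\kappa d$, and so $|z|\le D$.

\smallskip\noindent\textbf{Rounding.}
We turn the weights into zeros and ones, keeping each agent's total weight equal to $1$. Call a plan \emph{fractional} if its current weight lies in $(0,1)$. The \emph{usage} of kind $g_k$ is $\sum\pi(i,z)z_k$. Call this kind \emph{heavy} if the sum of $z_k$ over the fractional plans exceeds $2D$.

Suppose that there are $f>0$ fractional plans. An agent who has one has at least two, so there are at most $f/2$ such agents. The sizes of the fractional plans sum to at most $fD$, so fewer than $f/2$ kinds are heavy. There are thus fewer than $f$ of these agents and kinds in total. Hence some nonzero change of the fractional weights preserves every agent's total and the usage of every heavy kind. Follow it until a weight reaches $0$ or $1$, and repeat.

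In the end each agent has exactly one plan. The usage of a kind stays equal to $\theta_k$ while the kind is heavy. Afterwards it changes by at most $2D$ in total, because only weights that are still fractional can change, each by less than $1$.

If $s_k>2D$, the final usage therefore lies in $[s_k-4D,s_k]$. If $s_k\le2D$, then $\theta_k=0$ and no plan uses the kind. In both cases the supply suffices and at most $4D$ copies remain. The selected plans are compatible, so the allocation is TEF1.
\qed
\end{proof}

If nothing may be discarded, we can give the leftover copies to distinct agents. Each bundle then gains at most one good.

\begin{corollary}
If $n\ge4Dm$, then a complete TEF2 allocation exists.
\end{corollary}

\begin{remark}\label{rem}
Theorem~\ref{thm:replica} cannot be strengthened to $\alpha$-TEFX for any $\alpha>0$. As in \cite{choili}, take two identical agents and three successive goods of values $1$, $1$ and $b>1/\alpha$. In any replica, each agent must hold exactly one unit good after round 2. In round 3 some agent receives a good of value $b$ and some agent receives nothing. Removing the unit good from the former leaves a violation.
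\end{remark}

\section{Identical Days}\label{sec:days}
Our second setting repeats the supply over time, as happens with recurring time slots. A round may contain only one copy of each good, so Theorem~\ref{thm:large} gives no useful bound here. The allocations in this section are complete, and the proofs are in the appendix.

\begin{definition}[Identical Days]
An instance has identical days if there is a set $M$ such that every $O_t$ consists of one copy of each good in $M$, and each agent values all copies of a good equally.
\end{definition}

We first determine the approximability of TEFX. For two agents, the difficult instances have one good that dominates all the others. We alternate this good between the agents and, if necessary, make one correction on the second day.

\begin{theorem}\label{thm:efx}
Under identical days, the following hold.
\begin{enumerate}
\item For two agents, a $\frac1{\sqrt2}$-TEFX allocation can be computed in polynomial time.
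\item For two agents and $\alpha>\frac1{\sqrt2}$, an $\alpha$-TEFX allocation may not exist, even with identical valuations and $T=3$.
\item For every $n\ge3$ and $\alpha>0$, an $\alpha$-TEFX allocation may not exist, even with identical positive valuations and $T=2$.
\end{enumerate}
\end{theorem}

Beyond two agents, the natural target is therefore TEF1. It can be achieved exactly in the first two open cases.

\begin{theorem}\label{thm:three}
Under identical days, a TEF1 allocation can be computed in polynomial time if $n=3$ and $T$ is arbitrary, or if $T\le3$ and $n$ is arbitrary.
\end{theorem}

For all other parameters we obtain an approximation. Let $H_n=1+\frac12+\dots+\frac1n$.

\begin{theorem}\label{thm:log}
Under identical days, a $\frac1{12H_n+2}$-TEF1 allocation exists for all $n$ and $T$. A randomized polynomial-time algorithm finds one with probability at least $1/2$.
\end{theorem}

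\section{Discussion and Future Works}
For goods, neither the arrival order nor disagreement among the agents rules out TEF1 by itself. Lemma~\ref{lem:lottery} always provides compatible plans that clear the market in expectation, and the only remaining obstacle is to choose them integrally. Replication removes that obstacle, and discarding a bounded number of copies of each kind avoids it. TEFX behaves differently: it remains inapproximable after replication, and also under identical days once there are three agents.

Several questions remain. Our large-market proofs use a fixed point and a limit, so they give neither an efficient algorithm nor a useful bound on $K_0$. We do not know whether every sufficiently large replica has a complete TEF1 allocation, or whether the dependence on $\kappa$ in Theorem~\ref{thm:large} is needed. Under identical days, exact TEF1 is open for $n,T\ge4$, and even a constant ratio would be of interest.

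\begin{thebibliography}{99}
\bibitem{adams} Adams, T., Segal-Halevi, E.: Perpetually fair assignments via balanced sequences of permutations. arXiv:2602.21687 (2026)
\bibitem{bkv} Barman, S., Krishnamurthy, S.K., Vaish, R.: Finding fair and efficient allocations. In: EC (2018)
\bibitem{bf} Beck, J., Fiala, T.: ``Integer-making'' theorems. Discrete Applied Mathematics 3 (1981)
\bibitem{brustle} Brustle, J., Dippel, J., Narayan, V.V., Suzuki, M., Vetta, A.: One dollar each eliminates envy. In: EC (2020)
\bibitem{budish} Budish, E.: The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. Journal of Political Economy 119 (2011)
\bibitem{chen} Chen, T.: Temporal fair division: Simultaneous guarantees for goods and chores. arXiv:2611.23782 (2026)
\bibitem{choili} Choi, K.W., Li, M.: Temporal fair division of indivisible goods with structured constraints. arXiv:2607.17224 (2026)
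\bibitem{clt} Choi, K.W., Li, M., Teh, N.: Temporal fair division of indivisible mixed manna: Tractable settings. arXiv:2608.20033 (2026)
\bibitem{ctw} Cohen, S., Teh, N., Wooldridge, M.: Online fair division under an oblivious adversary. arXiv:2609.28333 (2026)
\bibitem{cookson} Cookson, B., Ebadian, S., Shah, N.: Temporal fair division. arXiv:2410.23416 (2024)
\bibitem{elkind} Elkind, E., Lam, A., Latifian, M., Neoh, T.Y., Teh, N.: Temporal fair division of indivisible items. arXiv:2410.14593 (2024)
\bibitem{gmv} Gorantla, P., Marwaha, K., Velusamy, S.: Fair allocation of a multiset of indivisible items. In: SODA (2023)
\bibitem{he} He, J., Procaccia, A.D., Psomas, A., Zeng, D.: Achieving a fairer future by changing the past. In: IJCAI (2019)
\bibitem{hz} Hylland, A., Zeckhauser, R.: The efficient allocation of individuals to positions. Journal of Political Economy 87 (1979)
\bibitem{igarashi} Igarashi, A., Lackner, M., Nardi, O., Novaro, A.: Repeated fair allocation of indivisible items. In: AAAI (2024)
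\bibitem{lipton} Lipton, R.J., Markakis, E., Mossel, E., Saberi, A.: On approximately fair allocations of indivisible goods. In: EC (2004)
\bibitem{npv} Nguyen, T., Peivandi, A., Vohra, R.: Assignment problems with complementarities. Journal of Economic Theory 165 (2016)
\bibitem{ntv} Nguyen, T., Teytelboym, A., Vardi, S.: Efficiency, envy, and incentives in combinatorial assignment. Preprint (2025)
\bibitem{pr} Plaut, B., Roughgarden, T.: Almost envy-freeness with general valuations. SIAM Journal on Discrete Mathematics 34 (2020)
\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Algorithm and Proof of Theorem~\ref{thm:efx}}
Put $\sigma=(\sqrt2-1)/2$. We use $1+2\sigma=\sqrt2$, $\sigma>1/5$ and $5/7>1/\sqrt2$.

\smallskip\noindent\textbf{Part 1.}
If one agent values every good at zero, give everything to the other. Otherwise scale so that $v_1(M)=v_2(M)=1$. Call a division of $M$ \emph{balanced} if each agent values her own part at least $1/4$.

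Add goods to a bag until some agent $a$ values it at least $1/4$. Let $h$ be the last good added, and let $b$ be the other agent. If giving the bag to $a$ and the rest to $b$ is not balanced, then $v_b(h)>1/2$. If giving $h$ to $b$ and the rest to $a$ is not balanced either, then $v_a(h)>3/4$. If the opposite assignment also fails, then $v_b(h)>3/4$. We thus find a balanced division, or a good worth more than $3/4$ to both agents.

\smallskip\noindent\emph{Case 1: There is a balanced division.}
On day 1, use an EFX allocation obtained by cut-and-choose \cite{pr}. Agent 1 adds the goods, in nonincreasing order of her values, to the currently less valuable of two piles, and agent 2 chooses a pile. On each later odd day, use the balanced division. On each even day, swap the two parts of the previous day.

After an even day the bundles are equal. After day $2k+1$ with $k\ge1$, the ratio of an agent's own value to her value for the other bundle is at least $(k+\frac14)/(k+\frac34)\ge5/7$.

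\smallskip
In the remaining cases, let $R=M\setminus\{h\}$ and rescale so that $v_1(h)=v_2(h)=1$. Put $r_i=v_i(R)<1/3$, and name the agents so that $r_1\le r_2$. We give $h$ to agent 1 on odd days and to agent 2 on even days.

\smallskip\noindent\emph{Case 2: $r_1\le\sigma$.}
Always give $R$ to agent 2. After day $t$, agent 1 holds only $\lceil t/2\rceil$ copies of $h$, so removing any one of them eliminates the envy of agent 2. Agent 1 values the other bundle at $\lfloor t/2\rfloor+tr_1\le\sqrt2\,\lceil t/2\rceil$.

\smallskip\noindent\emph{Case 3: $r_1>\sigma$.}
We choose $X\subseteq R$ with $v_1(X)\ge r_1/3$ such that $|X|=1$ or $v_2(X)\le r_2/2$. If one good of $R$ is worth at least $r_1/3$ to agent 1, take that good. Otherwise, fill a bag until its value to agent 1 first reaches $r_1/3$. Both the bag and its complement in $R$ are then worth at least $r_1/3$ to her. Take the one that agent 2 values less. Put $x_i=v_i(X)$.

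Each day, give $R$ to the agent who does not receive $h$. The only exception is day 2, when agent 1 receives just $X$ and agent 2 also receives $R\setminus X$. Day 1 is EFX. For $k\ge1$, agent $i$ values the bundles as follows:
\[
\begin{array}{c|c|c}
\text{after day}&\text{bundle of agent 1}&\text{bundle of agent 2}\\\hline
2k&k+(k-1)r_i+x_i&k+(k+1)r_i-x_i\\
2k+1&k+1+(k-1)r_i+x_i&k+(k+2)r_i-x_i
\end{array}
\]
Increasing $k$ adds the same amount to both bundles, which moves their ratio towards $1$.

After an even day, agent 2 has no envy. The ratio for agent 1 is at least
\[
\frac{1+x_1}{1+2r_1-x_1}\ge\frac{3+r_1}{3+5r_1}\ge\frac57 .
\]

After an odd day, agent 1 has no envy, since $3r_1<1$. For agent 2 we use $r_2>\sigma>1/5$.
\begin{itemize}
\item If $x_2\le r_2/2$, her ratio is at least $(2+5r_2)/(4+r_2)\ge5/7$.
\item If $|X|=1$ and $k\ge2$, her ratio is at least $(2+3r_2)/(3+2r_2)\ge13/17>5/7$.
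\item If $|X|=1$ and $k=1$, agent 1 holds two copies of $h$ and one other good. Removing any of them leaves value at most $2$, while agent 2 has at least $1+2r_2>\sqrt2$.
\end{itemize}
This proves Part 1.

\smallskip\noindent\textbf{Part 2.}
Let $M$ consist of a large, a medium and a null good, of common values $1$, $\sigma$ and $0$. Suppose that an allocation is $\alpha$-TEFX with $\alpha>1/\sqrt2$.

On day 1, the recipient of the large good can receive nothing else, since the other agent has at most $\sigma<\alpha$. Say that agent 1 receives the large good and agent 2 the other two.

On day 2, the large good must go to agent 2, who would otherwise have at most $2\sigma<\alpha$. If she also received the medium good, her bundle without a null good would be worth $\sqrt2$, against $1$ for agent 1. So each agent now holds one large and one medium good.

On day 3, one agent receives a second large good. Removing a medium good from her bundle leaves at least $2$. The other agent has at most $1+2\sigma=\sqrt2<2\alpha$, a contradiction.

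\smallskip\noindent\textbf{Part 3.}
Let $M$ contain $n-1$ goods of value $1$ and one good of value $b>n/\alpha$. On day 1, each agent must receive exactly one good, since otherwise one agent has none and another has two. On day 2, consider the recipient of the large good. After removing her first good, her bundle is still worth at least $b$. Since $n\ge3$, some agent has no large good. Her value is at most $n<\alpha b$. \qed

\subsection{Algorithm and Proof of Theorem~\ref{thm:three}}
Add goods of value zero so that $n$ divides $|M|$. Deleting them afterwards preserves EF1.

\smallskip\noindent\textbf{Three agents.}
We use the standard edge-colouring argument for balancing two rankings. For each $i\in\{1,2\}$, sort $M$ by $v_i$ and cut it into consecutive triples. Regard each good as an edge between its two triples. This gives a 3-regular bipartite multigraph. By K\H{o}nig's theorem, its edges split into perfect matchings $P_1,P_2,P_3$.

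Each part contains one good of every triple. Hence agents 1 and 2 value any part at least as much as any other part without its best good. Name the parts so that $v_3(P_1)\ge v_3(P_2)\ge v_3(P_3)$. On day $t$, give $P_t$ to agent 3, $P_{t+1}$ to agent 1 and $P_{t+2}$ to agent 2, with indices modulo $3$.

After day $t$, every bundle consists of $\lfloor t/3\rfloor$ copies of $M$ and $t\bmod3$ distinct parts. Two bundles therefore differ by at most one part on each side, so agents 1 and 2 are EF1. Agent 3 holds the best of the extra parts and has no envy.

\smallskip\noindent\textbf{Three days.}
First allocate two copies of $M$ by iterated matching, as in \cite{brustle}. In each iteration, match all agents to distinct remaining copies so as to maximize the total value. Let $b_{i,r}$ be the copy that agent $i$ receives in iteration $r$. Optimality has two consequences.
\begin{enumerate}
\item Agent $i$ values $b_{i,r}$ at least as much as any copy assigned in a later iteration.
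\item Permuting the bundles cannot increase the total value, so there is no envy cycle.
\end{enumerate}
The first property makes this allocation EF1.

The number of iterations is even. Form a bipartite multigraph whose vertices are the goods of $M$ and the pairs $\{b_{i,2k-1},b_{i,2k}\}$. Each copy joins its good to its pair. Every degree is $2$, so the edges split into two perfect matchings. Use them as days 1 and 2. On day 1, each agent receives one copy from each of her pairs. By the first property, she values her $k$-th copy at least as much as the $(k+1)$-st copy of any other agent. Thus day 1 is EF1.

By the second property, we can order the agents so that, after day 2, each envies only later agents. Allocate day 3 by round robin in this order. If $i$ precedes $j$, day 3 does not increase the envy of $i$ towards $j$, so EF1 persists. If $i$ follows $j$, then she did not envy $j$ after day 2, and removing $j$'s first pick eliminates any new envy. \qed

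\subsection{Algorithm and Proof of Theorem~\ref{thm:log}}
We construct the allocation backwards in time, as in Chen's reverse sweep \cite{chen}. Identical days let us choose at random who receives each copy of a contested good. The remaining copies are assigned uniformly, with an analysis similar to that in \cite{ctw}.

Each agent holds at most one \emph{ticket} for a good of $M$, and initially none. While day $t$ is processed, a good is \emph{open} if fewer than $t$ tickets for it are held. For $t=T,T-1,\dots,1$, do the following.
\begin{enumerate}
\item Each agent without a ticket, in turn, takes one for her favourite open good, if there is any. Let $U_t$ be the set of goods that are open afterwards.
\item Each good outside $U_t$ has exactly $t$ ticket holders. Give its day-$t$ copy to a uniformly random holder, and cancel her ticket.
\item Give the day-$t$ copy of each good in $U_t$ to an independent, uniformly random agent. Call these copies \emph{ordinary}.
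\end{enumerate}
After Step 2, every good has at most $t-1$ tickets, and those outside $U_t$ have exactly $t-1$. Hence $U_{t-1}\subseteq U_t$, and every ticket is eventually redeemed. Moreover, $U_t=M$ for $t>n$.

Let $\beta_i(t)$ be the largest value for agent $i$ of a good in $U_t$, or $0$ if $U_t$ is empty. If $U_t$ is nonempty, then $i$ holds a ticket after Step 1 of day $t$. She chose it from a superset of $U_t$, and she redeems it on a day no later than $t$. Therefore
\begin{equation}\label{eq:ticket}
v_i(A_i^t)\ge\beta_i(t).
\end{equation}

\smallskip\noindent\textbf{Few tickets are redeemed.}
Let $X_j$ be the number of tickets that $j$ redeems. Given the earlier random choices, she redeems one on day $t$ with probability at most $1/t$, and never when $t>n$. Thus $\mathbb E[e^{X_j}]\le e^{(e-1)H_n}$. Since $H_n\ge\ln n+\frac12$, the probability that some $X_j$ exceeds $4H_n$ is at most $ne^{-2H_n}<1/4$.

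\smallskip\noindent\textbf{Ordinary copies are balanced.}
Condition on the ticket process, and let $C_j^t$ be the ordinary copies in $A_j^t$. Fix $i\ne j$ and one of the at most $n+1$ positive values $b$ taken by $\beta_i$. Reveal, in order of arrival, the recipients of the ordinary copies on the days with $\beta_i(t)\le b$. Each of these copies is worth at most $b$ to $i$.

By convexity, $e^y+e^{-2y}\le2$ for $0\le y\le0.4$. Hence
\[
\exp\Bigl(\frac{0.4}{b}\bigl(v_i(C_j)-2v_i(C_i)\bigr)\Bigr)
\]
is a supermartingale starting at $1$, where $C_i$ and $C_j$ are the copies revealed so far. By Ville's maximal inequality, it ever exceeds $e^{3.2H_n}$ with probability at most $e^{-3.2H_n}$. There are fewer than $n^3$ choices of $(i,j,b)$, and $n^3e^{-3.2H_n}<1/4$. With probability at least $3/4$, therefore,
\begin{equation}\label{eq:ordinary}
v_i(C_j^t)\le2v_i(C_i^t)+8H_n\beta_i(t)\qquad\text{for all }i\ne j\text{ and all }t .
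\end{equation}
This inequality is trivial when $\beta_i(t)=0$.

\smallskip\noindent\textbf{Conclusion.}
With probability at least $1/2$, all $X_j$ are at most $4H_n$ and \eqref{eq:ordinary} holds. Remove from $A_j^t$ the copy redeemed by the ticket, if any, that $j$ holds after Step 1 of day $t$. Every other redeemed copy in $A_j^t$ comes from a ticket taken while processing an earlier day. It is thus a copy of a good in $U_t$, and is worth at most $\beta_i(t)$ to $i$. By \eqref{eq:ticket} and \eqref{eq:ordinary}, agent $i$ values what remains of $A_j^t$ at most
\[
2v_i(A_i^t)+12H_n\beta_i(t)\le(12H_n+2)\,v_i(A_i^t).
\]
This proves the theorem. \qed

\end{document}
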